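\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\emph{Proof:}}{\hfill$\square$\par\medskip}

\newcommand{\rew}{\mathtt{rew}}
\newcommand{\cover}{\mathtt{cover}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\Rightarrow_{1}}
\newcommand{\para}{\Rightarrow_{\parallel}}

\title{A Short Correctness Proof for Minimal UCQ-Rewriting\\ with Existential Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the rewriting of a Boolean conjunctive query into a union of conjunctive queries under a finite set of existential rules. K\"onig, Lecl\`ere, Mugnier and Thomazo showed that, on finite unification sets, a breadth-first algorithm computes a sound and complete rewriting of minimum cardinality, provided that its rewriting operator is sound, complete and prunable. They also showed that piece-unifiers and aggregated single-piece unifiers yield such operators. We give a short, self-contained proof of these results. First, we analyse the algorithm through one closure property. Then, we obtain prunability by applying a rule forward to a rewritten query and undoing that application, so that no two rewritings have to be compared by hand. Finally, the same lemmas handle aggregation and the completeness of single-piece unifiers. Most general unifiers are understood as maximally general ones, a reading that we show to be necessary.
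\end{abstract}

\section{Introduction}

Query rewriting is one of the two standard ways of querying data in the presence of existential rules. Given a Boolean conjunctive query (BCQ) $Q$ and a finite rule set $\cR$, one looks for a set of BCQs whose disjunction holds in a fact $F$ exactly when $F,\cR\models Q$. Such a \emph{rewriting set} is called sound and complete. When every BCQ has a finite one, $\cR$ is a \emph{finite unification set} (\emph{fus}) \cite{blms11}. The other way, known as the chase, applies the rules to the data.

K\"onig, Lecl\`ere, Mugnier and Thomazo \cite{klmt} studied an algorithm that repeatedly applies a one-step rewriting operator and retains only the most general queries found so far. Since a query may be dropped before it has been rewritten, a complete operator can produce an incomplete output. They isolated a condition, \emph{prunability}, which excludes this, and verified it for operators built on the piece-unifiers of \cite{sm96,blms11}. Their result can be stated as follows; all definitions are recalled below.

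\paragraph{Main Theorem.}
\emph{Let $\cR$ be a finite set of existential rules.}
\begin{enumerate}
\item[(i)] \emph{With any sound, complete and prunable rewriting operator, Algorithm~\ref{algo} halts on a BCQ $Q$ if and only if $Q$ has a finite sound and complete rewriting set. In particular, it always halts when $\cR$ is a fus. Its output is a sound and complete rewriting set of minimum cardinality.}
\item[(ii)] \emph{The piece-based operator, its restriction to most general piece-unifiers, and the single-piece aggregator are sound, complete and prunable.}
\end{enumerate}
Rule heads may have several atoms, and constants may occur anywhere. A unifier is called most general when no unifier on the same atoms is strictly more general. Example~\ref{ex:mgu} shows that the definition in \cite{klmt} has to be read in this way for (ii) to hold.

The tools we use have a long history. That a rewriting step mirrors a rule application underlies the soundness and completeness of piece-based rewriting \cite{sm96,blms11}, and a related chase argument appears in \cite{gop14}. The closest work is that of Lecl\`ere, Mugnier and P\'erution-Kihli \cite{lmp23}, who establish this one-step correspondence for disjunctive rules and also obtain a breadth-first algorithm with minimal output. Bourhis et al.\ \cite{blm19} use a correspondence between breadth-first chase steps and the aggregated unifiers of \cite{klmt13}. Our conditions (Fwd) and (Bwd) are forms of this known correspondence. Lemma~\ref{lem:lift} is in the spirit of the lifting lemma for resolution \cite{rob65}, and Section~\ref{sec:generic} follows the pattern of backward reachability in well-structured transition systems \cite{acjt96}.

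\paragraph{Paper contributions.}
Our contribution is a shorter proof. The original one has four laborious parts, which we replace as follows (statement numbers of \cite{klmt} refer to the arXiv version).
\begin{enumerate}
\item \emph{Prunability.} Lemma~3 of \cite{klmt} pulls a unifier back along a homomorphism and then builds, by cases, a homomorphism between the two rewritings. This comes on top of soundness and completeness, which are imported from \cite{sm96}. We observe that the two one-step facts behind soundness and completeness already give prunability. Let $Q_1$ map to $Q_2$, and let $Q^*$ be a one-step rewriting of $Q_2$. One rule application to $Q^*$ gives a fact to which $Q_2$, hence $Q_1$, maps. Undoing this application shows that $Q_1$ or one of its one-step rewritings maps to $Q^*$. This is prunability.
\item \emph{The algorithm.} Two lemmas on iterated rewriting and four loop invariants are replaced by one observation: the set of all queries ever retained covers its own one-step rewritings. Correctness and termination both follow.
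\item \emph{Aggregation.} The simulation of piece-unifiers by aggregated unifiers (Property~10 of \cite{klmt}) is not needed. The argument of item~1 applies, with several simultaneous applications of a rule instead of one.
\item \emph{Single-piece unifiers.} Their completeness, which occupies the appendix of \cite{klmt}, becomes an induction on a number of atoms.
\end{enumerate}
Theorems 1--7 of \cite{klmt} are all recovered, including the one quoted there from \cite{sm96}. The proof of the Main Theorem takes for granted only that entailment between BCQs is characterized by homomorphisms.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:sets} deals with minimality. Part~(i) is proved in Section~\ref{sec:generic}. Part~(ii) is proved in Section~\ref{sec:pu} for piece-unifiers and in Section~\ref{sec:sp} for the aggregator.

\section{Preliminaries}\label{sec:prelim}

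Terms are variables or constants. Both \emph{facts} and \emph{BCQs} are finite sets of atoms, read as existentially closed conjunctions; thus any BCQ can serve as a fact. A \emph{substitution} is a map from terms to terms that fixes the constants. We write $A\geq A'$, and say that $A$ \emph{maps to} $A'$, if $h(A)\subseteq A'$ for some substitution $h$. This holds exactly when $A'\models A$. Two BCQs are \emph{equivalent} if each maps to the other.

An \emph{existential rule} $R=B\rightarrow H$ consists of two finite sets of atoms, its body and its head. The variables of $B$ are universally quantified. The remaining variables of $H$ are existentially quantified in the head, and are called \emph{existential}. A \emph{copy} of $R$ is obtained by renaming its variables bijectively. From now on, $\cR$ is an arbitrary finite set of rules.

\begin{definition}[Trigger, Rule Application]
A \emph{trigger} of $R=B\rightarrow H$ on a fact $F$ is a substitution $\sigma$ such that $\sigma(B)\subseteq F$ and $\sigma$ sends the existential variables to pairwise distinct variables absent from $F$, called its \emph{nulls}. If $R\in\cR$, we write $F\one F\cup\sigma(H)$. More generally, we write
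\[F\para F\cup\sigma_1(H)\cup\dots\cup\sigma_k(H)\]
if $\sigma_1,\dots,\sigma_k$ are triggers of one rule $R\in\cR$ on $F$ with pairwise disjoint sets of nulls.
\end{definition}

If $F\para F'$, and in particular if $F\one F'$, then $F,\cR\models F'$. Indeed, in a model of $\cR$, an assignment satisfying $F$ extends to the nulls so as to satisfy $F'$. We also need the classical completeness of the chase \cite{bv84}, whose proof we recall.

\begin{lemma}\label{lem:chase}
If $F,\cR\models Q$, there is a sequence $F=F_0\one\dots\one F_n$ with $Q\geq F_n$.
\end{lemma}

\begin{proof}
Proceed in rounds. In each round, list the finitely many ways of mapping a rule body to the current fact, and apply them one after another with fresh nulls. Let $M$ be the union of all facts obtained, seen as an interpretation whose domain is the set of terms. A body mapped into $M$ is mapped into the fact present at the start of some round, so $M$ is a model of $F$ and $\cR$. Hence $Q$ maps to $M$ and, being finite, to some $F_n$.
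\end{proof}

\section{Minimality of Rewriting Sets}\label{sec:sets}

For a set of BCQs $\cQ$, we write $\cQ\geq F$ if some element of $\cQ$ maps to $F$. We say that $\cQ$ \emph{covers} a set $\cS$, and write $\cQ\geq\cS$, if $\cQ\geq S$ for all $S\in\cS$. This relation is transitive. A \emph{cover} of $\cS$ is a subset of $\cS$ that covers $\cS$ and has pairwise incomparable elements. Every finite set has a cover.

\begin{definition}[Sound Set, Complete Set]
A set $\cQ$ is \emph{sound} for $Q$ if, for every fact $F$, $\cQ\geq F$ implies $F,\cR\models Q$. It is \emph{complete} for $Q$ if the converse implication holds for every $F$.
\end{definition}

Soundness amounts to $S,\cR\models Q$ for all $S\in\cQ$. Taking such an $S$ as the fact in the definition of completeness gives:

\begin{property}\label{prop:cs}
Every complete set for $Q$ covers every sound set for $Q$.
\end{property}

The next remark will serve for both minimality and termination.

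\begin{lemma}\label{lem:anti}
If $\cA\geq\cS\geq\cA$ and the elements of $\cA$ are pairwise incomparable, then each of them is equivalent to an element of $\cS$.
\end{lemma}

\begin{proof}
Given $A\in\cA$, choose $S\in\cS$ and $A'\in\cA$ with $A'\geq S\geq A$. Incomparability forces $A'=A$.
\end{proof}

\begin{theorem}\label{th:min}
Any cover $\cA$ of a sound and complete set for $Q$ is sound and complete for $Q$, and has minimum cardinality among such sets.
\end{theorem}

\begin{proof}
Soundness passes to subsets and completeness to covering sets. Let $\cS$ be sound and complete. By Property~\ref{prop:cs} and Lemma~\ref{lem:anti}, each element of $\cA$ has an equivalent in $\cS$. These equivalents are distinct, as the elements of $\cA$ are incomparable.
\end{proof}

The proof also shows that a finite sound and complete set of minimum cardinality is unique up to equivalence of its elements. Within an equivalence class, the BCQs with fewest atoms are equal up to variable renaming \cite{cm77}, which gives Corollary~1 of \cite{klmt}.

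\section{The Breadth-First Algorithm}\label{sec:generic}

\subsection{Operators and Algorithm}

A \emph{rewriting operator} assigns to each BCQ $Q$ a finite set $\rew(Q)$ of BCQs; its dependence on $\cR$ is left implicit. We put $\rew(\cQ)=\bigcup_{Q\in\cQ}\rew(Q)$, and denote by $W(Q)$ the least set that contains $Q$ and is closed under $\rew$.

\begin{definition}[Sound, Complete, Prunable Operator]
The operator $\rew$ is \emph{sound} if $\rew(Q)$ is sound for $Q$, for every $Q$. It is \emph{complete} if $W(Q)$ is complete for $Q$, for every $Q$. It is \emph{prunable} if $Q_1\geq Q_2$ implies $\{Q_1\}\cup\rew(Q_1)\geq\rew(Q_2)$.
\end{definition}

Algorithm~\ref{algo} is that of \cite{klmt}. As required there, the function $\cover$ returns a cover of its argument and \emph{prefers old queries}: it never selects a query outside $\cQ_F$ that is equivalent to one in $\cQ_F$.

\begin{algorithm}[ht]
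\KwData{a BCQ $Q$}
$\cQ_F\leftarrow\{Q\}$; $\cQ_E\leftarrow\{Q\}$\;
\While{$\cQ_E\neq\emptyset$}{
$\cQ_C\leftarrow\cover(\cQ_F\cup\rew(\cQ_E))$\;
$\cQ_E\leftarrow\cQ_C\setminus\cQ_F$\;
$\cQ_F\leftarrow\cQ_C$\;
}
\KwRet{$\cQ_F$}
\caption{Breadth-first rewriting with pruning}\label{algo}
\end{algorithm}

\subsection{Correctness and Termination}

\begin{theorem}\label{th:cover}
Let $\rew$ be prunable. Algorithm~\ref{algo} halts on $Q$ if and only if $W(Q)$ has a finite cover, and it then returns one.
\end{theorem}

\begin{proof}
Let $\cQ_i$ be the value of $\cQ_F$ after $i$ iterations, and let $\cU$ be the union of the $\cQ_i$ over the whole run, finite or not. By construction, $\cQ_{i+1}\geq\cQ_i$ and $Q\in\cU\subseteq W(Q)$. When a query first enters $\cQ_F$, it also enters $\cQ_E$, so the next value of $\cQ_F$ covers its one-step rewritings. Hence
\[\cU\geq\rew(\cU).\]
If $Q_1\in\cU$ and $Q_1\geq Q_2$, prunability now gives $\cU\geq\{Q_1\}\cup\rew(Q_1)\geq\rew(Q_2)$. The set of queries covered by $\cU$ thus contains $Q$ and is closed under $\rew$, so $\cU\geq W(Q)$.

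If the algorithm halts, its output is a finite subset of $W(Q)$, has pairwise incomparable elements, and covers $\cU$. It is therefore a finite cover of $W(Q)$.

Conversely, suppose that $W(Q)$ has a finite cover. This finite set is covered by $\cU$, hence by some $\cQ_m$, and so $\cQ_m\geq W(Q)$. If iteration $m+1$ takes place, then $\cQ_{m+1}\geq\cQ_m\geq\cQ_{m+1}$. Lemma~\ref{lem:anti} and the preference for old queries give $\cQ_{m+1}\subseteq\cQ_m$, so $\cQ_E$ becomes empty.
\end{proof}

\begin{theorem}[Main Theorem, part (i)]\label{th:generic}
Let $\rew$ be sound, complete and prunable. Algorithm~\ref{algo} halts on $Q$ if and only if there is a finite sound and complete set for $Q$, and it then returns one of minimum cardinality.
\end{theorem}

\begin{proof}
The set $W(Q)$ is complete, and it is sound by transitivity of entailment. By Theorems~\ref{th:min} and~\ref{th:cover}, any output is as claimed. If $\cS$ is finite, sound and complete, then $W(Q)\geq\cS\geq W(Q)$ by Property~\ref{prop:cs}. Some finite subset of $W(Q)$ thus covers $\cS$, hence $W(Q)$. A cover of this subset is a finite cover of $W(Q)$, so the algorithm halts.
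\end{proof}

\subsection{A One-Step Criterion}

The three properties required of an operator can be verified together.

\begin{property}\label{prop:crit}
Let $\Rightarrow$ be one of $\one$ and $\para$. Suppose that, for all BCQs and facts:
\begin{description}
\item[(Fwd)] if $Q^*\in\rew(Q)$, then $Q^*\Rightarrow F'$ for some $F'$ with $Q\geq F'$;
\item[(Bwd)] if $F\Rightarrow F'$ and $Q\geq F'$, then $\{Q\}\cup\rew(Q)\geq F$.
\end{description}
Then $\rew$ is sound, complete and prunable.
\end{property}

\begin{proof}
\emph{Soundness.} In (Fwd), we have $Q^*,\cR\models F'$ and $F'\models Q$.

\emph{Completeness.} Let $F,\cR\models Q$ and take the sequence of Lemma~\ref{lem:chase}, whose steps are $\Rightarrow$-steps. We have $W(Q)\geq F_n$, and $W(Q)\geq F_{i+1}$ implies $W(Q)\geq F_i$ by (Bwd). Hence $W(Q)\geq F$.

\emph{Prunability.} Let $Q_1\geq Q_2$ and $Q^*\in\rew(Q_2)$. By (Fwd), $Q^*\Rightarrow F'$ with $Q_1\geq Q_2\geq F'$. By (Bwd), $\{Q_1\}\cup\rew(Q_1)\geq Q^*$.
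\end{proof}

\section{Rewriting with Piece-Unifiers}\label{sec:pu}

A partition $P$ of a finite set of terms is \emph{admissible} if each class has at most one constant. We then associate with $P$ a substitution $u$ that sends each class to one of its members (the constant, if there is one) and fixes all other terms. Terms outside $P$ are regarded as singleton classes. A substitution $g$ \emph{respects} $P$ if it takes a single value on each class. In that case
\begin{equation}\label{eq:gu}
g\circ u=g.
\end{equation}

Whenever a query is unified with a rule, we use a copy of the rule that shares no variable with the query. The \emph{separating} variables of $Q'\subseteq Q$ are those common to $Q'$ and $Q\setminus Q'$.

\begin{definition}[Piece-Unifier \cite{klmt}]
A \emph{piece-unifier} of $Q$ with $R=B\rightarrow H$ is a triple $\mu=(Q',H',P)$, where $\emptyset\neq Q'\subseteq Q$, $H'\subseteq H$, and $P$ partitions the terms of $Q'\cup H'$, such that:
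\begin{description}
\item[(U1)] $P$ is admissible;
\item[(U2)] in the class of an existential variable, every other member is a non-separating variable of $Q'$;
\item[(U3)] $u(Q')=u(H')$, for the substitution $u$ associated with $P$.
\end{description}
Its \emph{rewriting} is $\beta(Q,R,\mu)=u(B\cup(Q\setminus Q'))$. It is \emph{most general} if no piece-unifier on $Q'$ and $H'$ has a strictly finer partition.
\end{definition}

The \emph{piece-based operator} returns the queries $\beta(Q,R,\mu)$ for all $R\in\cR$ and all $\mu$. The choices of rule copies and of class representatives only rename variables in the result, which affects neither (Fwd) nor (Bwd). All operators below keep one query per renaming class, and so return finite sets.

The wording of \cite{klmt} asks a most general piece-unifier to refine \emph{all} piece-unifiers on $Q'$ and $H'$. This agrees with our definition whenever such a unifier exists, but it cannot be taken literally for arbitrary heads.

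\begin{example}\label{ex:mgu}
Let $R=b(x,y)\rightarrow p(x,z)\wedge p(y,z)$, $Q=p(v,t)\wedge p(w,t)\wedge r(v,w)$ and $F=b(c,d)\wedge r(c,d)$, so that $F,R\models Q$. By (U2), every piece-unifier involves both $p$-atoms of $Q$. If it uses one head atom, it merges $v$ with $w$, and its rewriting neither maps to $F$ nor can be rewritten further. With both head atoms, $\{\{v,x\},\{w,y\},\{t,z\}\}$ and $\{\{v,y\},\{w,x\},\{t,z\}\}$ give piece-unifiers, while no common refinement does. The literal reading would thus discard all unifiers on the full head, and lose completeness.
\end{example}

We now prove one lemma for each direction. The first says that a piece-unifier is a trigger on its own rewriting.

\begin{lemma}[From Unifiers to Triggers]\label{lem:fwd}
Let $\mu=(Q',H',P)$ be a piece-unifier of $Q$ with any rule $R=B\rightarrow H$, and let $Q^*=\beta(Q,R,\mu)$. Then $u$ is a trigger of $R$ on $Q^*$, and $u(Q)\subseteq Q^*\cup u(H)$.
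\end{lemma}

\begin{proof}
We have $u(B)\subseteq Q^*$. By (U2), the class of an existential variable contains no constant, no other existential variable, and no term of $B\cup(Q\setminus Q')$. So $u$ sends the existential variables to distinct variables absent from $Q^*$. Finally, $u(Q)=u(Q\setminus Q')\cup u(H')$ by (U3).
\end{proof}

The second obtains a piece-unifier by grouping together the terms that have the same image.

\begin{lemma}[From Triggers to Unifiers]\label{lem:lift}
Let $Q$ and $R=B\rightarrow H$ share no variable, let $g$ be a trigger of $R$ on $F$, and let $\emptyset\neq Q'\subseteq Q$. Suppose that
\begin{enumerate}
\item[(a)] $g(Q')\subseteq g(H)$, and
\item[(b)] $g$ sends no separating variable of $Q'$ to a null of this trigger.
\end{enumerate}
Then there is a most general piece-unifier $(Q',H',P)$ of $Q$ with $R$ such that $g$ respects $P$. Moreover, every variable of $Q'$ sent to a null lies in the class of an existential variable.
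\end{lemma}

\begin{proof}
Note first that an existential variable $z$ is the only term of $H$ with image $g(z)$: the other terms go to constants, to terms of $F$, or to other nulls.

Let $H'=\{a\in H\mid g(a)\in g(Q')\}$, so that $g(H')=g(Q')$ by (a). Partition the terms of $Q'\cup H'$ according to their image under $g$. Condition (U1) holds since $g$ fixes constants. For (U2), the class of $z$ contains no constant since $g(z)$ is a variable, no other term of $H$ by the first remark, and no separating variable by (b). Condition (U3) holds since two atoms of $Q'\cup H'$ identified by $g$ are also identified by $u$.

We thus have a piece-unifier. Among the piece-unifiers on $Q'$ and $H'$ that refine it, take one whose partition $P$ has the most classes. It is most general, and $g$ respects $P$. By (U3), the class in $P$ of any variable $x$ of $Q'$ contains a term $t$ of $H'$. If $g(x)$ is a null $g(z)$, then $g(t)=g(z)$, so $t=z$.
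\end{proof}

\begin{theorem}\label{th:pu}
The piece-based operator and its restriction to most general piece-unifiers are both sound, complete and prunable.
\end{theorem}

\begin{proof}
We apply Property~\ref{prop:crit} with $\one$. Lemma~\ref{lem:fwd} gives (Fwd). For (Bwd), let $\sigma$ be a trigger of $R=B\rightarrow H$ on $F$, and let $h(Q)\subseteq F\cup\sigma(H)$. Taking $R$ variable-disjoint from $Q$, let $g$ agree with $h$ on $Q$ and with $\sigma$ on $R$. Put $N=\{a\in Q\mid h(a)\notin F\}$.

If $N=\emptyset$, then $Q\geq F$. Otherwise, $Q'=N$ satisfies (a). It also satisfies (b), because a separating variable occurs in an atom sent into $F$. For the most general unifier $\mu$ of Lemma~\ref{lem:lift}, equation~\eqref{eq:gu} gives $g(\beta(Q,R,\mu))=\sigma(B)\cup h(Q\setminus N)\subseteq F$.
\end{proof}

\section{Rewriting with Single-Piece Unifiers}\label{sec:sp}

Given a piece-unifier $(Q',H',P)$, join two atoms of $Q'$ when they share a variable that lies in the class of an existential variable. The connected components are the \emph{pieces} of the unifier, which is \emph{single-piece} if $Q'$ is connected.

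In the last proof, the set $N$ was unified all at once. We now split it along the nulls.

\begin{lemma}\label{lem:comp}
Let $F\para F'=F\cup\sigma_1(H)\cup\dots\cup\sigma_k(H)$ by triggers of $R=B\rightarrow H$, where $R$ shares no variable with $Q$. Let $h(Q)\subseteq F'$ and $N=\{a\in Q\mid h(a)\notin F\}$. Call two atoms of $Q$ \emph{linked} if they share a variable that $h$ sends to a null, and let $C$ be a connected component of $N$ for this relation.

Then there are an index $i$ and a most general single-piece unifier $(C,H',P)$ of $Q$ with $R$ such that $P$ is respected by any $g$ agreeing with $h$ on $Q$ and with $\sigma_i$ on $R$.
\end{lemma}

\begin{proof}
A null of $\sigma_i$ occurs neither in $F$ nor in $\sigma_j(H)$ for $j\neq i$. Hence, if $h(a)\in\sigma_i(H)$ and $a'\in Q$ is linked to $a$, the null involved belongs to $\sigma_i$, and $h(a')\in\sigma_i(H)\setminus F$.

Choose $i$ such that $h$ sends some atom of $C$ into $\sigma_i(H)$. By following links, we see that $h(C)\subseteq\sigma_i(H)$, and that every atom of $Q$ linked to an atom of $C$ lies in $N$, hence in $C$. These give conditions (a) and (b) for $Q'=C$, so Lemma~\ref{lem:lift} applies. By its last assertion, linked atoms of $C$ are in the same piece of the resulting unifier.
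\end{proof}

\subsection{The Single-Piece Aggregator}

The \emph{join} of several partitions is the partition of all their terms obtained by repeatedly merging classes that intersect.

\begin{definition}[Single-Piece Aggregator \cite{klmt}]
Let $R_j=B_j\rightarrow H_j$, for $1\leq j\leq m$ with $m\geq1$, be copies of a rule of $\cR$ that share no variable with each other or with $Q$. For each $j$, let $(Q'_j,H'_j,P_j)$ be a most general single-piece unifier of $Q$ with $R_j$. These unifiers are \emph{compatible} if the $Q'_j$ are pairwise disjoint and the join $P$ of the $P_j$ is admissible. In that case, put
\[\textstyle R_\diamond=\bigcup_jB_j\rightarrow\bigcup_jH_j
\qquad\text{and}\qquad
\mu_\diamond=(\bigcup_jQ'_j,\ \bigcup_jH'_j,\ P).\]
The \emph{single-piece aggregator} returns all the queries $\beta(Q,R_\diamond,\mu_\diamond)$.
\end{definition}

As noted in \cite{klmt}, $\mu_\diamond$ is a piece-unifier of $Q$ with $R_\diamond$. Let us check this. Condition (U1) is assumed. A class of $P_j$ with an existential variable contains, besides that variable, only variables of $Q'_j$ absent from $Q\setminus Q'_j$. It therefore meets no class of another $P_l$ and remains a class of $P$, which gives (U2). Finally, the substitution $u$ associated with $P$ respects each $P_j$, so $u(Q'_j)=u(H'_j)$ by \eqref{eq:gu}, which gives (U3).

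\begin{theorem}\label{th:ag}
The single-piece aggregator satisfies (Fwd) and (Bwd) for $\para$. It is therefore sound, complete and prunable.
\end{theorem}

\begin{proof}
A trigger of $R_\diamond$ amounts to $m$ triggers of the copied rule with pairwise disjoint sets of nulls. So Lemma~\ref{lem:fwd}, applied to $R_\diamond$, gives (Fwd).

For (Bwd), take $F$, $F'$, $h$ and $N$ as in Lemma~\ref{lem:comp}. If $N=\emptyset$, then $Q\geq F$. Otherwise, apply that lemma to each component $C_1,\dots,C_m$ of $N$, using a separate copy $R_j$ of $R$ for $C_j$. This yields unifiers $(C_j,H'_j,P_j)$. Let $g$ agree with $h$ on $Q$ and, on each $R_j$, with the trigger selected for $C_j$ (several components may select the same trigger). Then $g$ respects every $P_j$, hence their join. Since $g$ fixes constants, the join is admissible, so the unifiers are compatible. By \eqref{eq:gu},
\[\textstyle g(\beta(Q,R_\diamond,\mu_\diamond))=\bigcup_jg(B_j)\cup h(Q\setminus N)\subseteq F.\]
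The second assertion follows from Property~\ref{prop:crit}.
\end{proof}

Theorems~\ref{th:generic}, \ref{th:pu} and~\ref{th:ag} together prove the Main Theorem.

\subsection{One Piece at a Time}

The \emph{single-piece operator} returns the rewritings by most general single-piece unifiers, without aggregation. It removes the components of $N$ one after another.

\begin{theorem}\label{th:sp}
The single-piece operator is sound and complete.
\end{theorem}

\begin{proof}
Soundness follows from Theorem~\ref{th:pu}. The completeness argument of Property~\ref{prop:crit} needs only the following weak form of (Bwd): if $F\one F'$ and $h(Q)\subseteq F'$, then $W(Q)\geq F$.

We prove it by induction on the size of $N=\{a\in Q\mid h(a)\notin F\}$. If $N=\emptyset$, then $Q\geq F$. Otherwise, apply Lemma~\ref{lem:comp} to one component $C$ of $N$, and let $Q^*=u(B\cup(Q\setminus C))$ be the resulting rewriting. By \eqref{eq:gu}, $g$ maps $Q^*$ to $F'$, and every atom of $Q^*$ that it sends outside $F$ lies in $u(N\setminus C)$. There are fewer than $|N|$ such atoms, so $W(Q^*)\geq F$ by induction. We conclude since $W(Q^*)\subseteq W(Q)$.
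\end{proof}

The difference between (Bwd) and its weak form accounts for the observation, made in \cite{klmt}, that this operator is not prunable. We illustrate it on their example.

\begin{example}
Let $R=r(x,x)\rightarrow p(x,x)$, $Q_1=p(y,z)\wedge p(z,y)$ and $Q_2=r(v,v)\wedge p(v,v)$. Then $Q_1\geq Q_2$, and $Q^*=r(v,v)$ is a single-piece rewriting of $Q_2$. Applying $R$ to $Q^*$ gives back $Q_2$, and both atoms of $Q_1$ are sent outside $Q^*$. As there are no nulls, they form two components. A single-piece step removes only one of them and yields $Q_2$, which does not map to $Q^*$. The aggregator removes both and yields $Q^*$.
\end{example}

\begin{thebibliography}{KLMT15}

\bibitem[A\v{C}JT96]{acjt96}
P.~A. Abdulla, K.~\v{C}er\={a}ns, B.~Jonsson, and Y.-K. Tsay.
\newblock General decidability theorems for infinite-state systems.
\newblock In {\em LICS'96}, pages 313--321, 1996.

\bibitem[BLM$^{+}$19]{blm19}
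P.~Bourhis, M.~Lecl\`ere, M.-L. Mugnier, S.~Tison, F.~Ulliana, and L.~Galois.
\newblock Oblivious and semi-oblivious boundedness for existential rules.
\newblock In {\em IJCAI'19}, 2019. Version with proofs: arXiv:2006.08467.

\bibitem[BLMS11]{blms11}
J.-F. Baget, M.~Lecl\`ere, M.-L. Mugnier, and E.~Salvat.
\newblock On rules with existential variables: Walking the decidability line.
\newblock {\em Artificial Intelligence}, 175(9-10):1620--1654, 2011.

\bibitem[BV84]{bv84}
C.~Beeri and M.~Y. Vardi.
\newblock A proof procedure for data dependencies.
\newblock {\em J. ACM}, 31(4):718--741, 1984.

\bibitem[CM77]{cm77}
A.~K. Chandra and P.~M. Merlin.
\newblock Optimal implementation of conjunctive queries in relational data bases.
\newblock In {\em STOC'77}, pages 77--90, 1977.

\bibitem[GOP14]{gop14}
G.~Gottlob, G.~Orsi, and A.~Pieris.
\newblock Query rewriting and optimization for ontological databases.
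\newblock {\em ACM Trans. Database Syst.}, 39(3), 2014. arXiv:1405.2848.

\bibitem[KLMT13]{klmt13}
M.~K\"onig, M.~Lecl\`ere, M.-L. Mugnier, and M.~Thomazo.
\newblock On the exploration of the query rewriting space with existential rules.
\newblock In {\em RR'13}, pages 123--137, 2013.

\bibitem[KLMT15]{klmt}
M.~K\"onig, M.~Lecl\`ere, M.-L. Mugnier, and M.~Thomazo.
\newblock Sound, complete and minimal UCQ-rewriting for existential rules.
\newblock {\em Semantic Web}, 6(5):451--475, 2015. Preprint: arXiv:1311.3198, November 2013.

\bibitem[LMP23]{lmp23}
M.~Lecl\`ere, M.-L. Mugnier, and G.~P\'erution-Kihli.
\newblock Query rewriting with disjunctive existential rules and mappings.
\newblock In {\em KR'23}, pages 429--439, 2023.

\bibitem[Rob65]{rob65}
J.~A. Robinson.
\newblock A machine-oriented logic based on the resolution principle.
\newblock {\em J. ACM}, 12(1):23--41, 1965.

\bibitem[SM96]{sm96}
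E.~Salvat and M.-L. Mugnier.
\newblock Sound and complete forward and backward chainings of graph rules.
\newblock In {\em ICCS'96}, volume 1115 of {\em LNAI}, pages 248--262. Springer, 1996.

\end{thebibliography}

\end{document}
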